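# A SHORT PROOF OF STRONG CONVERGENCE FOR A PARALLEL ITERATIVE METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Tuyen, Quy and Trang for variational inequalities over the common fixed points of finitely many sequences of nearly nonexpansive mappings. A penalty inequality, which does not involve the algorithm, reduces the theorem to a linear recursion. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no distinction of cases. With the remaining hypotheses unchanged, it requires only pointwise convergence of the mappings, and it replaces the restrictions on the two scalar parameters by strong monotonicity of the governing operator.

**Keywords.** Variational inequality; Sequence of nearly nonexpansive mappings; Common fixed point; Penalty inequality.

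## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given an operator $G:C\to H$ and a nonempty closed convex set $S\subset C$, the variational inequality $\mathrm{VI}_S(C,G)$, which goes back to Stampacchia [13], asks for a point $x^\dagger\in S$ with

$$\langle Gx^\dagger,x^\dagger-y\rangle\le 0,\quad \forall y\in S. \tag{1.1}$$

When $S$ is a fixed point set, the projection onto $S$ is rarely available. Moudafi's viscosity method [9] and Yamada's hybrid steepest-descent method [17] use the mappings that define $S$ instead. Sahu, Kang and Sagar [11] studied a method of this kind for one sequence of nearly nonexpansive mappings (see Section 2 for the definitions), and Tuyen [14] gave a cyclic method for finitely many such sequences. In 2020, Tuyen, Quy and Trang obtained the following result for a parallel method.

**Theorem 1.1** ([15, Theorem 3.1]). *Let $F:C\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, let $V:C\to H$ be $L$-Lipschitzian, and let*

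$$0<\mu<2\eta/k^2,\qquad 0\le\gamma L<\tau:=1-\sqrt{1-\mu(2\eta-\mu k^2)}.$$

*For $i=1,\dots,N$, let $\mathscr T_i=\{T_{i,n}\}$ be a sequence of nearly nonexpansive self-mappings of $C$ with respect to $\{a_{i,n}\}$, converging to $T_i:C\to C$ uniformly on bounded sets. Assume that $S:=\bigcap_i Fix(\mathscr T_i)=\bigcap_i Fix(T_i)\ne\emptyset$. Take $\alpha_n\in(0,1)$ and $\beta_{i,n}\in[a,b]\subset(0,1)$ with*

i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

ii) $a_{i,n}/\alpha_n\to0$ *for* $i=1,\dots,N$.

*Then, for every $x_0\in C$, the sequence given by*

$$\begin{aligned}
&y_n^i=\beta_{i,n}x_n+(1-\beta_{i,n})T_{i,n}x_n,\quad i=1,\dots,N,\\
&y_n=y_n^{i_n},\quad\text{where } i_n \text{ maximizes } \|y_n^i-x_n\|,\\
&x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)y_n],\quad n\ge0,
\end{aligned} \tag{1.2}$$

*converges strongly to the unique solution of $\mathrm{VI}_S(C,\mu F-\gamma V)$.*

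The proof in [15] first bounds $\{x_n\}$ using Yamada's contraction estimate and derives a recursion for $\|x_n-x^\dagger\|^2$. It then treats two cases, according to whether this quantity is eventually decreasing. Both require an analysis of residuals and weak cluster points. The first ends with a lemma of Xu's type [16], and the second relies on Maingé's lemma [8].

We know of no other proof of Theorem 1.1, but shorter patterns exist for related methods. Saejung and Yotkaew [12] and He and Yang [6] move the two cases into a lemma on real sequences, whose hypothesis is then checked along subsequences of the iterates; see [3, Lemma 3.1] for a recent variant. Another device, used for example in [18], keeps the residual in the error term of Xu's lemma. One shows that the upper limit of this term is finite and examines a subsequence attaining it. In both patterns the iterates are first shown to be bounded, and their subsequences are analyzed afterwards. For exactly nonexpansive mappings, Aoyama and Kimura [1] deduce convergence of the hybrid steepest-descent method from that of Halpern's iteration. For strongly quasi-nonexpansive mappings, see [5] and its references.

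The present proof never takes a subsequence of the iterates. It has two steps.

1. Proposition 3.1 extends (1.1) from $S$ to all of $C$, at the cost of an arbitrary $\varepsilon>0$ and a large multiple of the fixed point residual.
2. Proposition 3.2 inserts this inequality into the expansion of $\|x_{n+1}-x^\dagger\|^2$. The large multiple comes with a factor $\alpha_n$, so completing a square removes the residual.

The resulting recursion is iterated directly. Thus the boundedness argument, Yamada's estimate, the proof of asymptotic regularity and the lemmas on real sequences all drop out. Only textbook facts about Hilbert spaces are quoted, together with Banach's contraction principle for the existence of $x^\dagger$.

**Remark 1.1.** The ingredients have the following antecedents.

i) The closest statement to Proposition 3.1 that we know is in Ferreira, Leuştean and Pinto [4, Section 2], following Kohlenbach [7]. There, for one nonexpansive mapping on a bounded set, the variational inequality holds up to $\varepsilon$ at all sufficiently good approximate fixed points. Our version is an additive inequality on the whole of a possibly unbounded set, which is why no bound on the iterates is needed.

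ii) Its proof by contradiction follows the usual pattern for Ehrling's lemma, and the weak limit is identified by Opial's argument [10].

iii) Balancing a normal vector against a penalty is familiar from penalty schemes such as [2], where a summability hypothesis is imposed for this purpose. The final iteration of our recursion is the elementary computation behind Xu's lemma [16].

Section 2 fixes the terminology. Section 3 proves Theorem 1.1 in a more general form: pointwise convergence of $T_{i,n}$ suffices, and the inequalities on $\mu$ and $\gamma$ are replaced by strong monotonicity of $\mu F-\gamma V$. Under the same hypotheses, Section 4 shows that convergence is uniform over bounded sets of starting points and treats the cyclic method.

## 2. PRELIMINARIES

A mapping $G:C\to H$ is *$k$-Lipschitzian* ($k>0$) if $\|Gx-Gy\|\le k\|x-y\|$ for all $x,y\in C$, and *nonexpansive* if this holds with $k=1$. It is *$\delta$-strongly monotone* ($\delta>0$) if $\langle Gx-Gy,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y\in C$.

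Let $a_n\in[0,1)$ tend to $0$. Self-mappings $T_n$ of $C$ form a *sequence of nearly nonexpansive mappings* $\mathscr T=\{T_n\}$ with respect to $\{a_n\}$ if

$$\|T_nx-T_ny\|\le\|x-y\|+a_n$$

for all $x,y\in C$ and all $n$. We write $Fix(\mathscr T)=\bigcap_{n\ge1}Fix(T_n)$.

We use three standard facts. First, every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. Second, the metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $P_Dx$ is the only $z\in D$ with $\langle x-z,y-z\rangle\le0$ for all $y\in D$. Third, for $u,v\in H$ and $t\in[0,1]$,

$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2. \tag{2.1}$$

The following classical lemma serves only to define $x^\dagger$.

**Lemma 2.1.** *Let $T_1,\dots,T_N:C\to C$ be nonexpansive with $S=\bigcap_iFix(T_i)\neq\emptyset$, and let $G:C\to H$ be $\kappa$-Lipschitzian and $\delta$-strongly monotone. Then $\mathrm{VI}_S(C,G)$ has exactly one solution.*

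*Proof.* The set $S$ is closed by continuity. It is convex because, for $u,v\in S$ and $z=tu+(1-t)v$ with $t\in[0,1]$, identity (2.1) gives

$$\|z-T_iz\|^2\le t\|u-z\|^2+(1-t)\|v-z\|^2-t(1-t)\|u-v\|^2=0.$$

For $\lambda>0$, the solutions of (1.1) are the fixed points of $Q=P_S(I-\lambda G):S\to S$. Since $\|Qx-Qy\|^2\le(1-2\lambda\delta+\lambda^2\kappa^2)\|x-y\|^2$, Banach's principle applies for small $\lambda$. ∎

## 3. MAIN RESULTS

The following assumptions are in force in Sections 3 and 4.

**(A1)** The mappings $F,V:C\to H$ are Lipschitzian with constants $k$ and $L$, the parameters satisfy $\mu>0$ and $\gamma\ge0$, and $G:=\mu F-\gamma V$ is $\delta$-strongly monotone.

**(A2)** For $i=1,\dots,N$, $\mathscr T_i=\{T_{i,n}\}$ is a sequence of nearly nonexpansive self-mappings of $C$ with respect to $\{a_{i,n}\}$, and $T_{i,n}x\to T_ix$ in norm for every $x\in C$. Moreover, $S:=\bigcap_iFix(\mathscr T_i)=\bigcap_iFix(T_i)\ne\emptyset$.

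The limits $T_i$ are nonexpansive, so $\mathrm{VI}_S(C,G)$ has a unique solution $x^\dagger$ by Lemma 2.1. Put

$$e_n=\max_i a_{i,n},\qquad \rho_n(x)=\max_i\|x-T_{i,n}x\|.$$

We write method (1.2) of [15] as follows.

**Algorithm 3.1.** Let $x_0\in C$, $\alpha_n\in(0,1)$ and $\beta_{i,n}\in[a,b]\subset(0,1)$. Given $x_n$, let $y_n$ be a point farthest from $x_n$ among the $N$ points $\beta_{i,n}x_n+(1-\beta_{i,n})T_{i,n}x_n$, and set

$$u_n=\mu Fy_n-\gamma Vx_n,\qquad x_{n+1}=P_C(y_n-\alpha_nu_n).$$

The first proposition concerns the problem alone.

**Proposition 3.1.** *For every $\varepsilon>0$ there is an integer $M\ge1$ such that*

$$2\langle Gx,x-x^\dagger\rangle\ge\delta\|x-x^\dagger\|^2-\varepsilon-M\rho_n(x),\quad\forall x\in C,\ \forall n\ge M. \tag{3.1}$$

*Proof.* Otherwise, for each $m\ge1$, inequality (3.1) with $M=m$ fails at some $z_m\in C$ and $n_m\ge m$. Strong monotonicity then gives

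$$\varepsilon+\delta\|z_m-x^\dagger\|^2+m\rho_{n_m}(z_m)<2\langle Gx^\dagger,x^\dagger-z_m\rangle. \tag{3.2}$$

In particular, $\|z_m-x^\dagger\|\le2\|Gx^\dagger\|/\delta$. Hence the right side of (3.2) is bounded, and $\rho_{n_m}(z_m)\to0$.

Pass to a subsequence with $z_m\rightharpoonup z\in C$. For each $i$,

$$\|z_m-T_iz\|\le\rho_{n_m}(z_m)+\big(\|z_m-z\|+e_{n_m}\big)+\|T_{i,n_m}z-T_iz\|=\|z_m-z\|+o(1).$$

Since $\{z_m\}$ is bounded and $\langle z_m-z,z-T_iz\rangle\to0$, it follows that

$$\|z-T_iz\|^2=\lim_m\big(\|z_m-T_iz\|^2-\|z_m-z\|^2\big)\le0.$$

Thus $z\in S$. Now (3.2) and (1.1) give $\varepsilon\le2\langle Gx^\dagger,x^\dagger-z\rangle\le0$, a contradiction. ∎

**Proposition 3.2.** *In Algorithm 3.1, put $d_n=\|x_n-x^\dagger\|$. For every $\varepsilon>0$ there are constants $M$ and $K_2$, independent of $x_0$, such that*

$$d_{n+1}^2\le(1-\delta\alpha_n)d_n^2+\varepsilon\alpha_n+K_2(e_n+\alpha_n^2)(1+d_n)^2,\quad\forall n\ge M. \tag{3.3}$$

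*Proof.* Take $M$ from Proposition 3.1 and let $n\ge M$. Write $r_n=\|y_n-x_n\|$ and $\ell_n=1+d_n$. The choice of $y_n$ gives

$$\rho_n(x_n)\le r_n/(1-b). \tag{3.4}$$

Both $x_n$ and $T_{i,n}x_n$ lie within $d_n+e_n$ of $x^\dagger$. Apply (2.1) for the selected index $i$, with $t=\beta_{i,n}$. The subtracted term is $\frac{t}{1-t}r_n^2\ge ar_n^2$, so

$$\|y_n-x^\dagger\|^2\le(d_n+e_n)^2-ar_n^2. \tag{3.5}$$

In particular, $\|y_n-x^\dagger\|\le\ell_n$. With $K=\|Gx^\dagger\|+\mu k+\gamma L$, the Lipschitz conditions therefore give $\|u_n\|\le K\ell_n$ and $\|u_n-Gx_n\|\le Kr_n$. By (3.1) and (3.4),

$$\begin{aligned}
2\langle u_n,y_n-x^\dagger\rangle
&=2\langle Gx_n,x_n-x^\dagger\rangle+2\langle u_n-Gx_n,x_n-x^\dagger\rangle+2\langle u_n,y_n-x_n\rangle\\
&\ge\delta d_n^2-\varepsilon-K_1\ell_nr_n,
\end{aligned} \tag{3.6}$$

where $K_1=4K+M/(1-b)$. Since $P_C$ is nonexpansive and $(d_n+e_n)^2\le d_n^2+2e_n\ell_n^2$, we obtain

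$$\begin{aligned}
d_{n+1}^2&\le\|y_n-x^\dagger\|^2-2\alpha_n\langle u_n,y_n-x^\dagger\rangle+\alpha_n^2\|u_n\|^2\\
&\le(1-\delta\alpha_n)d_n^2+\varepsilon\alpha_n+(2e_n+K^2\alpha_n^2)\ell_n^2+\big[K_1\alpha_n\ell_nr_n-ar_n^2\big].
\end{aligned} \tag{3.7}$$

Completing the square in $r_n$ bounds the bracket by $K_1^2\alpha_n^2\ell_n^2/(4a)$. This proves (3.3) with $K_2=2+K^2+K_1^2/(4a)$. ∎

**Theorem 3.1.** *Assume* (A1), (A2) *and*

i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

ii) $a_{i,n}/\alpha_n\to0$ *for* $i=1,\dots,N$.

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique solution $x^\dagger$ of $\mathrm{VI}_S(C,\mu F-\gamma V)$.*

*Proof.* Fix $\varepsilon>0$. We have $e_n+\alpha_n^2=o(\alpha_n)$ and $(1+d_n)^2\le2+2d_n^2$. Hence there is $n_0\ge M$, independent of $x_0$, such that for $n\ge n_0$ we have $\delta\alpha_n\le2$ and the last term of (3.3) is at most $\alpha_n(\varepsilon+\delta d_n^2/2)$. For these $n$, (3.3) gives

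$$d_{n+1}^2-\frac{4\varepsilon}{\delta}\le\Big(1-\frac{\delta\alpha_n}{2}\Big)\Big(d_n^2-\frac{4\varepsilon}{\delta}\Big).$$

Iterating and using $1-t\le\exp(-t)$, we get

$$d_n^2\le\frac{4\varepsilon}{\delta}+d_{n_0}^2\exp\Big(-\frac\delta2\sum_{j=n_0}^{n-1}\alpha_j\Big),\quad\forall n\ge n_0. \tag{3.8}$$

Thus $\limsup_n d_n^2\le4\varepsilon/\delta$. As $\varepsilon$ is arbitrary, $x_n\to x^\dagger$. ∎

**Corollary 3.1.** *The hypotheses of Theorem 1.1 imply* (A1) *and* (A2). *Hence Theorem 1.1 holds.*

*Proof.* Uniform convergence on bounded sets implies pointwise convergence, which gives (A2). If $C$ is a singleton, (A1) is trivial. Otherwise $\eta\le k$, and so

$$\gamma L<\tau\le1-|1-\mu\eta|\le\mu\eta.$$

By the Cauchy–Schwarz inequality, $\langle Gx-Gy,x-y\rangle\ge(\mu\eta-\gamma L)\|x-y\|^2$. Thus (A1) holds with $\delta=\mu\eta-\gamma L$. ∎

**Remark 3.1.** Both assumptions are strictly weaker than their counterparts in Theorem 1.1. Take $C=H=\ell^2$ and $N=1$.

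i) Let $T_{1,n}$ set the coordinates $2,\dots,n+1$ to zero, and let $T_1$ set all coordinates except the first to zero. Then (A2) holds with $a_{1,n}=0$, although $\sup_{\|x\|\le1}\|T_{1,n}x-T_1x\|=1$ for every $n$.

ii) For $F=I$, $V=-I$ and $\mu=\gamma=3$, assumption (A1) holds with $G=6I$, although $\mu>2\ge 2\eta/k^2$.

## 4. APPLICATIONS

### 4.1. Uniformity in the starting point

Since the constants above do not depend on the trajectory, the proof also gives uniform convergence.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, $x_n\to x^\dagger$ uniformly for $x_0$ in any bounded set $B\subset C$.*

*Proof.* The mappings $T_{i,n}$, $F$, $V$ and $P_C$ carry bounded sets into bounded sets. For fixed $\varepsilon$, the index $n_0$ in (3.8) does not depend on $x_0$, so $d_{n_0}$ is bounded over all trajectories starting in $B$. Take the supremum over these trajectories in (3.8), let $n\to\infty$, and then let $\varepsilon\to0$. ∎

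### 4.2. The cyclic method

Tuyen's theorem on the cyclic method [14], restated in [15, Theorem 1.1], includes three further conditions on the successive differences of $\alpha_n$, $\beta_{i,n}$ and $T_{i,n}$. The argument of Section 3 needs none of them.

**Theorem 4.1.** *Assume* (A1), (A2) *and conditions* i), ii) *of Theorem 3.1, where $\alpha_n\in(0,1)$ and $\beta_{i,n}\in[a,b]\subset(0,1)$. For $x_0\in C$, define*

$$\begin{aligned}
&y_n^0=x_n,\qquad y_n^i=\beta_{i,n}y_n^{i-1}+(1-\beta_{i,n})T_{i,n}y_n^{i-1},\quad i=1,\dots,N,\\
&x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)y_n^N],\quad n\ge0.
\end{aligned}$$

*Then $\{x_n\}$ converges strongly to $x^\dagger$.*

*Proof.* It suffices to establish (3.3). Fix $\varepsilon>0$, take $M$ from Proposition 3.1, and enlarge it so that $Ne_n\le1$ for $n\ge M$. For such $n$, put

$$y_n=y_n^N,\qquad r_n=\sum_{i=1}^N\|y_n^i-y_n^{i-1}\|,\qquad q_i=\|y_n^i-x^\dagger\|,$$

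and define $d_n$, $\ell_n$, $u_n$ and $K$ as before. As in (3.5),

$$q_i^2\le(q_{i-1}+e_n)^2-a\|y_n^i-y_n^{i-1}\|^2.$$

Hence $q_i\le d_n+ie_n$ for all $i$, and therefore

$$q_i^2-q_{i-1}^2\le(d_n+ie_n)^2-(d_n+(i-1)e_n)^2-a\|y_n^i-y_n^{i-1}\|^2.$$

Summing over $i$ and using the Cauchy–Schwarz inequality, we find

$$\|y_n-x^\dagger\|^2\le(d_n+Ne_n)^2-\frac aN r_n^2. \tag{4.1}$$

Moreover, $\|y_n^i-x_n\|\le r_n$ for all $i$, so

$$\|x_n-T_{i,n}x_n\|\le2\|x_n-y_n^{i-1}\|+e_n+\|y_n^{i-1}-T_{i,n}y_n^{i-1}\|\le\frac{3r_n}{1-b}+e_n. \tag{4.2}$$

Use (4.2) and (4.1) in place of (3.4) and (3.5). The bounds $\|u_n\|\le K\ell_n$ and $\|u_n-Gx_n\|\le Kr_n$ remain valid. Thus (3.6) holds with $K_1=4K+3M/(1-b)$ and an additional term $-Me_n$ in the lower bound. The computation (3.7) then yields (3.3) with

$$K_2=2N+M+K^2+\frac{NK_1^2}{4a}.$$

The proof of Theorem 3.1 now applies unchanged. ∎
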